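# The sample complexity of score estimation near a manifold under arbitrary sub-Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study score estimation for observations $g(U)+\zeta\in\mathbb R^D$, where $g$ is a Hölder map of a $d$-dimensional latent variable. The noise $\zeta$ is only assumed to be sub-Gaussian with variance proxy $\Sigma$. Its law is unknown, and it may depend on $U$ in any way. We determine the logarithm of the minimax sample complexity at stopping time $t_0$ up to absolute constant factors: it is the entropy of the signal plus $\log\det(I+\Sigma^2/t_0^2)$. Small noise therefore enters through the Frobenius norm of $\Sigma$, whereas the kernel estimate pays for its trace. For $\Sigma=\sigma^2I$, polynomially many samples suffice exactly when $t_0\gtrsim\sigma^2\sqrt{D/\log D}$. Denoising score matching attains the bound, and over ReLU networks it loses at most a factor $\log D$ in the exponent. For independent noise with Poincaré constant $\sigma^2$, the polynomial range extends to $t_0\ge\sigma^2D^a$ for every fixed $a>0$.

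## 1. Introduction

A diffusion model (Song et al., 2021) corrupts a data point $X_0\in\mathbb R^D$ with Gaussian noise,
$$X_t=X_0+\sqrt t\,Z,\qquad Z\sim\mathcal N(0,I),$$
and generates new points by reversing this process down to a stopping time $t_0$. The reversal is driven by the score of $X_t$, which has to be estimated from i.i.d. copies $Y_1,\dots,Y_n$ of $X_0$.

For sub-Gaussian data, rates of estimation of the smoothed density and its score are well understood as functions of $n$ (Goldfeld et al., 2020; Kim and Guntuboyina, 2022; Wibisono et al., 2024; Zhang et al., 2024; Wang and Li, 2026). These results either fix $D$ or contain factors exponential in $D$. The usual remedy is the manifold hypothesis (Tang and Yang, 2024; Azangulov et al., 2024). Yakovlev and Puchkin (2025) relaxed it to the model $X_0=g(U)+\sigma\xi$, with a $\beta$-Hölder map $g$ on $[0,1]^d$ and standard Gaussian $\xi$. They proved that denoising score matching converges at the rate $n^{-2\beta/(2\beta+d)}$ with polynomial dependence on $D$. Related Gaussian models were studied by Yakovlev et al. (2025) and Gatmiry et al. (2025).

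This leaves open how far, and in what manner, the data may leave the manifold before the curse of dimensionality returns.

- Isotropic Gaussian noise is the noise of the diffusion itself. Adding it only shifts time in the noiseless problem. An unknown noise law is a $D$-dimensional nonparametric object.
- General noise can be treated as a tube of radius $\sigma\sqrt D$. This costs $\exp(cD\sigma^2/t_0)$ samples, up to a polynomial factor (Proposition 4.3). It is useful only when $\sqrt{t_0}$ is comparable to the length of the whole noise vector.
- Recent high-dimensional results without a manifold require log-concavity (Bizeul and Klartag, 2025), or bounded curvature and bounded covariance of every Gaussian posterior (Baliga, 2026). Mixtures of noises need not have these properties.

**Our contribution.**

- We allow any sub-Gaussian noise, with any dependence on $U$. Under a mild condition on the parameters, the minimax sample complexity $n^*$ satisfies
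$$\boxed{\ \log n^*\ \asymp\ \frac d\beta\log\frac{2H^2D}{t_0}+\log\det\Big(I+\frac{\Sigma^2}{t_0^2}\Big)\ }$$
with absolute constants (Theorem 4.2). Here $H$ is the Hölder constant of $g$.
- Denoising score matching attains this bound, while the kernel estimate can be exponentially worse. For example, take $\Sigma=I/D$, so that the noise may be as long as the signal, and $t_0=D^{-1/2}$. Then polynomially many samples suffice, but the kernel estimate needs $\exp(c\sqrt D)$.
- We prove a dimension-free bound, per coordinate, on polynomial approximation of the score under a Poincaré inequality alone. It removes the threshold at $\sigma^2\sqrt D$ for independent noise with a spectral gap.

**Notation.** The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\lesssim$ and $\asymp$ hide such constants. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm of a tensor, and $\|\cdot\|_1$ for the $L^1$ norm. The density of $\mathcal N(0,tI)$ is $\gamma_t$, and $\mathrm{clip}_R$ is the projection onto the centered ball of radius $R$. Differential entropy and mutual information are denoted by $h(\cdot)$ and $I(\cdot\,;\cdot)$.

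**Paper structure.** Section 2 contains definitions. Sections 3 and 4 give the upper and lower bounds. Section 5 explains the main ideas, and the appendices contain complete proofs.

## 2. Preliminaries and notations

**Denoising score matching.** Let $X_0\sim P$ have a finite second moment, and put $p_t=P*\gamma_t$. Its score is
$$s_P(y,t)=\nabla\log p_t(y)=\frac{f_P(y,t)-y}{t},\qquad f_P(y,t)=\mathbb E[X_0\mid X_t=y].$$
We write every candidate as $s(y,t)=(f(y,t)-y)/t$ and call $f$ its denoiser. The risk and the loss are
$$\mathcal R_P(s)=\frac12\int_{t_0}^\infty\mathbb E\|s(X_t,t)-s_P(X_t,t)\|^2dt,\qquad \ell(s,x)=\int_{t_0}^\infty\frac{\mathbb E\|f(x+\sqrt tZ,t)-x\|^2}{2t^2}\,dt .$$
Under the time change $t=e^{2\tau}-1$, $\mathcal R_P$ is the Ornstein–Uhlenbeck risk of Yakovlev and Puchkin (2025) with infinite horizon. By orthogonality,
$$\mathcal R_P(s)=\mathbb E\ell(s,X_0)-\mathbb E\ell(s_P,X_0).\tag{1}$$
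The denoising score matching estimate $\hat s$ over a class $\mathcal S$ minimizes $\sum_i\ell(s,Y_i)$ over $s\in\mathcal S$.

Let $s'$ have denoiser $\mathrm{clip}_Rf$. Then $\ell(s',x)\le\ell(s,x)$ if $\|x\|\le R$, and $\ell(s',x)\le2\|x\|^2/t_0$ otherwise. Hence
$$\mathcal R_P(s')\le\mathcal R_P(s)+\frac{2\,\mathbb E\|X_0\|^4}{R^2t_0}.\tag{2}$$

**Information identities.** For laws $P,Q$ with finite second moments, the theorems of Guo et al. (2005) and Verdú (2010) give, respectively,
$$\mathbb E\ell(s_P,X_0)=I(X_0;X_{t_0})=h(X_{t_0})-h(\sqrt{t_0}Z),\tag{3}$$
$$\mathcal R_P(s_Q)=\mathrm{KL}(P*\gamma_{t_0}\,\|\,Q*\gamma_{t_0}).\tag{4}$$

**Neural networks.** Let $\mathsf{NN}(S)$ consist of the ReLU networks whose depth, width and number of nonzero weights are at most $S$, and whose weights are bounded by $e^S$. The class $\mathcal S(S,R,R',T)$ consists of the scores with denoisers
$$f(y,t)=\mathrm{clip}_R\,\varphi(\mathrm{clip}_{R'}y,\ t\wedge T),\qquad\varphi\in\mathsf{NN}(S).$$

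## 3. Main results

Fix $\beta\in(0,1]$, $H\ge1$, $t_0\in(0,1]$ and a matrix $0\preceq\Sigma\preceq I$.

**Assumption 3.1.** *The observations are i.i.d. copies of $X_0=g(U)+\zeta$, where $U$ is uniform on $[0,1]^d$. For all $u,v\in[0,1]^d$, $i\le D$ and $\theta\in\mathbb R^D$,*
$$\|g(u)\|\le1,\qquad|g_i(u)-g_i(v)|\le H\|u-v\|_\infty^\beta,\qquad\mathbb Ee^{\theta^\top\zeta}\le e^{\theta^\top\Sigma\theta/2}.$$

Let $\mathcal P$ be the set of all such laws of $X_0$. Only the marginal law of $\zeta$ is constrained. The assumption covers Gaussian noise with position-dependent covariance, uniform noise in normal balls, centered dequantization noise, and arbitrary mixtures of these. It contains the model of Yakovlev and Puchkin (2025), since their smoother generators satisfy it with $\beta=1$ and constant $dH$.

We measure the complexity of $\mathcal P$ by
$$\kappa=\kappa_g+\kappa_\Sigma,\qquad\kappa_g=\frac d\beta\log\Lambda,\qquad\Lambda=\frac{2H^2D}{t_0},\qquad\kappa_\Sigma=\log\det\Big(I+\frac{\Sigma^2}{t_0^2}\Big).$$
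Note that $\kappa_\Sigma\le\|\Sigma\|_F^2/t_0^2$.

### 3.1 Score approximation

The central estimate is an entropy bound.

**Theorem 3.2.** *For every $\eta\in(0,1)$ there is a set $\mathcal Q\subset\mathcal P$ with $\log|\mathcal Q|\le(e^\kappa/\eta)^C$ such that*
$$\sup_{P\in\mathcal P}\ \min_{Q\in\mathcal Q}\ \mathrm{TV}(P*\gamma_{t_0},Q*\gamma_{t_0})\le\eta .$$

For neural networks, the exponent acquires the factor
$$\omega=1+\frac{\log D}{\log(2+1/\kappa_\Sigma)} .$$
It never exceeds $\log_2(2D)$, and it is at most $1+1/a$ when $\kappa_\Sigma\le D^{-a}$.

**Theorem 3.3.** *For every $\varepsilon\in(0,1]$ there are $S,R,R',T\le(e^\kappa/\varepsilon)^{C\omega}$ such that, for each $P\in\mathcal P$, some $s\in\mathcal S(S,R,R',T)$ satisfies $\mathcal R_P(s)\le\varepsilon/2$.*

The proofs are in Appendices A and B.

### 3.2 Score estimation

**Theorem 3.4.** *Let $\varepsilon\in(0,1]$. The denoising score matching estimate satisfies*
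$$\sup_{P\in\mathcal P}\mathbb E\,\mathcal R_P(\hat s)\le\varepsilon$$
*in each of the following cases:*

1. *$\mathcal S$ is the finite class constructed in Appendix C, and $n\ge(e^\kappa/\varepsilon)^C$;*
2. *$\mathcal S$ is the network class of Theorem 3.3, and $n\ge(e^\kappa/\varepsilon)^{C\omega}$.*

The first case gives a risk of at most $e^{\kappa}n^{-c}$, with a power of $n$ that does not depend on $d$, $\beta$ or $D$.

Suppose that $\Sigma=\sigma^2I$, that $d/\beta$ is fixed, and that $H$, $1/t_0$ and $1/\varepsilon$ are polynomial in $D$. The first sample size is then polynomial in $D$ for $t_0\gtrsim\sigma^2\sqrt{D/\log D}$. The second is polynomial for $t_0\ge\sigma^2D^{1/2+a}$ with any fixed $a>0$, and so is the size of the network.

### 3.3 Distribution estimation

Given a bounded denoiser $\hat f$, let $\hat p$ be the law of $t_0\xi_{1/t_0}$, where $\xi$ is the weak solution of
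$$d\xi_u=\hat f(\xi_u/u,1/u)\,du+dB_u,\qquad\xi_0=0 .$$
This is the reverse diffusion in the time $u=1/t$ (Montanari, 2023).

**Corollary 3.5.** *In both cases of Theorem 3.4, $\mathbb E\,\mathrm{KL}(p_{t_0}\|\hat p)\le\varepsilon$.*

*Proof.* By Girsanov's theorem, the relative entropy of the path $(ux+B_u)_{u\le1/t_0}$ with respect to $\xi$ is $\ell(\hat s,x)$. Hence that of $(uX_0+B_u)_{u\le1/t_0}$ is $\mathbb E_{X_0}\ell(\hat s,X_0)-I(X_0;X_{t_0})$. This equals $\mathcal R_P(\hat s)$ by (1) and (3). Passing to the endpoints does not increase relative entropy. ∎

### 3.4 Noise with a spectral gap

Section 4 shows that sub-Gaussian tails alone do not allow smaller stopping times. A Poincaré inequality does.

**Theorem 3.6.** *Let $\zeta$ be centered and satisfy $\operatorname{Var}F(\zeta)\le\sigma^2\mathbb E\|\nabla F(\zeta)\|^2$ for all smooth square-integrable $F$, where $\sigma\le1$. Put $\zeta_t=\zeta+\sqrt tZ$.*

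1. *If $4k\sigma^2\le t$, there is a polynomial map $\pi$ of degree at most $k$ with*
$$\frac1D\,\mathbb E\big\|\mathbb E[\zeta\mid\zeta_t]-\pi(\zeta_t)\big\|^2\le\frac{\sigma^4}{t}\,(k+1)!\Big(\frac{4\sigma^2}{t}\Big)^k .$$
2. *In Assumption 3.1, replace the sub-Gaussian noise by an unknown vector of this kind, independent of $U$. Let $\varepsilon\in(0,1]$, $L_\varepsilon=\log(\Lambda/\varepsilon)$ and $t_0\ge C\sigma^2L_\varepsilon$. Then denoising score matching over a suitable finite class has expected risk at most $\varepsilon$ whenever*
$$\log n\ge CL_\varepsilon\Big(\frac d\beta+\frac{\log(2D)}{\log(t_0/(\sigma^2L_\varepsilon))}\Big).$$

For $t_0=\sigma^2D^a$ and polynomial $\Lambda/\varepsilon$, the sample size is $D^{O(d/\beta+1/a)}$. Baliga (2026) obtains polynomial approximation at all noise levels under curvature and posterior covariance bounds. Theorem 3.6 needs a larger $t$, but assumes neither bound, nor even a density. Its proof is in Appendix D.

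## 4. The minimax sample complexity

Let $\mathcal R_n^*=\inf_{\hat s}\sup_{P\in\mathcal P}\mathbb E\mathcal R_P(\hat s)$, with the infimum over all estimators. Let $n^*(\varepsilon)$ be the least $n\ge1$ with $\mathcal R_n^*\le\varepsilon$.

**Theorem 4.1.**

1. *For every $n$, $\ \mathcal R_n^*\ge c\kappa_\Sigma-\log(2n)$.*
2. *There is an absolute constant $C_0$ such that, if $D\wedge t_0^{-1}\ge C_0\kappa_g^2$ and $2n\le e^{\kappa_g/16}$, then $\mathcal R_n^*>1$.*

*Both bounds also hold for estimation of $p_{t_0}$ under the loss $\mathrm{KL}(p_{t_0}\|\hat p)$.*

The proof is in Appendix E. Together with Theorem 3.4, it gives the main result.

**Theorem 4.2.** *If $D\wedge t_0^{-1}\ge C_0\kappa_g^2$, then for every $\varepsilon\in[e^{-\kappa},1]$,*
$$c\,(\kappa_g+\kappa_\Sigma)\le\log n^*(\varepsilon)\le C\,(\kappa_g+\kappa_\Sigma).$$

*Proof.* The upper bound is Theorem 3.4. Theorem 4.1 gives $\log(2n^*)\ge(\kappa_g/16)\vee(c\kappa_\Sigma-1)$. The additive constants are absorbed because $\kappa_g\ge\log\Lambda$ is large when $C_0$ is large. ∎

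For fixed $d,\beta,H$, the side condition only asks that $D$ and $1/t_0$ exceed a squared logarithm. It is not needed for the noise term. In particular, the threshold $t_0\asymp\sigma^2\sqrt{D/\log D}$ of Section 3.2 is necessary for polynomial sample complexity.

Passing from $\Sigma$ to $\Sigma^2$ requires both a suitable estimator and a condition on the tails.

**Proposition 4.3.** *Let $\lambda_1,\dots,\lambda_D$ be the eigenvalues of $\Sigma/t_0$.*

1. *Let $P=\mathcal N(0,\Sigma)$, and let $\hat Q=n^{-1}\sum_i\mathcal N(Y_i,\tau I)$ with any deterministic $\tau\ge0$. Then*
$$\mathbb E\mathcal R_P(s_{\hat Q})\ge\frac1{10}\sum_i(\lambda_i\wedge1)-\log n .$$
2. *Replace the sub-Gaussian condition by $\mathbb E\zeta=0$, $\operatorname{Cov}\zeta\preceq\Sigma$ and $\|\zeta\|^2\le\operatorname{tr}\Sigma$ almost surely. Then the minimax risk is at least $c\log\det(I+\Sigma/t_0)-\log(4nD)$.*

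Several questions remain open. The constants in Theorem 4.2 do not match, and we have not optimized the power of $n$. For Gaussian noise and small $d/\beta$, the power obtained by Yakovlev and Puchkin (2025) is better than ours. We do not know whether networks need the factor $\omega$. Finally, our results concern sample size, and we make no claim about running time.

## 5. Proof sketches of main results

**Step 1: localization.** Take $t_0=1$. Rounding the signal and the large coordinates of the noise splits $P$ into $e^{O(\kappa)}$ translated pieces. Each piece $\mu$ is sub-Gaussian with a proxy $\Gamma$ satisfying $\|\Gamma\|_F^2\lesssim\kappa$.

**Step 2: reduction to the Laplace transform.** We use the second moment identity for Gaussian mixtures (Ingster and Suslina, 2003), whose Hermite form underlies the moment comparisons of Doss et al. (2023). It shows that two smoothed pieces are close if their Laplace transforms are close *on their own supports*. A typical point $\theta$ of the support has $\|\theta\|^2$ up to $\operatorname{tr}\Gamma$, but $\theta^\top\Gamma\theta$ is only of order $\operatorname{tr}\Gamma^2$. So the Laplace transform there is $e^{O(\kappa)}$. The smallness of inner products between independent noise vectors is familiar from kernel matrices (El Karoui, 2010).

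**Step 3: compression.** By sub-Gaussianity, the exponential can be truncated at the level $e^{O(\kappa)}$. Maurey's sampling argument (see Barron, 1993) then encodes the Laplace transform by $e^{O(\kappa)}$ points. The Gaussian mixture centered at these points may be far from $\mu*\gamma_1$. However, any *sub-Gaussian* measure with the same code is close to $\mu$ after smoothing. This proves Theorem 3.2.

**Step 4: lower bounds.** We use random coding, as Goldfeld et al. (2020) do for entropy estimation. The code is hidden in the magnitudes of the coordinates, and independent random signs make the law sub-Gaussian. A coordinate with small proxy $\lambda$ then carries information of order $\lambda^2$.

## Appendix A. Proof of Theorem 3.2

Dividing the data by $\sqrt{t_0}$ and the time by $t_0$ changes neither the risk nor total variation. **In all appendices we use these units, so the stopping time is $1$.** The noise proxy now has eigenvalues $\Lambda\ge\lambda_1\ge\dots\ge\lambda_D$, and $\kappa_\Sigma=\sum_i\log(1+\lambda_i^2)$. Moreover,
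$$D\le\Lambda,\quad\|g(u)\|\le\sqrt\Lambda,\quad\|g(u)-g(v)\|\le\sqrt\Lambda\,\|u-v\|_\infty^\beta,\quad\mathbb E\|X_0\|^4\lesssim\Lambda^2 .\tag{5}$$
These bounds are invariant under rotations, so we work in the eigenbasis of $\Sigma$. Let $\eta\le1/2$ and $L=\kappa+\log(1/\eta)$.

**Step 1: quadratic forms.** We follow Hsu et al. (2012). Suppose that $\mathbb Ee^{\theta^\top\xi}\le Ae^{\theta^\top\Gamma\theta/2}$ for all $\theta$. Let $B\succeq0$ satisfy $B^{1/2}\Gamma B^{1/2}\preceq I$. Then
$$\mathbb Ee^{\xi^\top B\xi/4}=\mathbb Ee^{Z^\top B^{1/2}\xi/\sqrt2}\le A\det\big(I-\tfrac12B^{1/2}\Gamma B^{1/2}\big)^{-1/2}\le Ae^{\operatorname{tr}(B\Gamma)/2}.$$
Markov's inequality gives
$$\mathbb P\big(\xi^\top B\xi>2\operatorname{tr}(B\Gamma)+4\log(A/\eta)\big)\le\eta.\tag{6}$$

**Step 2: localization.** Let $D_1$ be the number of eigenvalues exceeding $1$, so that $D_1\le2\kappa_\Sigma$. Define
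$$\Gamma=\operatorname{diag}(\lambda_i\wedge1)+I/D,\qquad A=e^{1+D_1},\qquad r^2=2\|\Gamma\|_F^2+4\|\Gamma\|^2\log(A/\eta).$$
Since $\|\Gamma\|\le2$ and $x\wedge1\le\log_2(1+x)$,
$$\|\Gamma\|_F^2\le3\kappa_\Sigma+2/D,\qquad r^2\lesssim L\,(1\wedge\|\Gamma\|_F^2).\tag{7}$$
Let $E=\{z:z^\top\Gamma z\le r^2\}$. Its points satisfy $\|z\|^2\le Dr^2$. Let $\mathcal V$ be the set of measures $\mu$ on $E$ of mass at most one such that
$$\Phi_\mu(\theta):=\int e^{\theta^\top z}\mu(dz)\le Ae^{\theta^\top\Gamma\theta/2}\quad\text{for all }\theta .$$

**Lemma A.1.** *There are an integer $M\le e^{CL}$ and a finite set $\mathcal C$ in the centered ball of radius $C\sqrt{\Lambda L}$, with $\log|\mathcal C|\lesssim DL$, such that the following holds. Every $P\in\mathcal P$ dominates a measure $\sum_{j=1}^M\delta_{c_j}*\mu_j$ of mass at least $1-2\eta$, with $c_j\in\mathcal C$ and $\mu_j\in\mathcal V$.*

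*Proof.* Split $[0,1]^d$ into $m^d$ equal cubes, where $m=\lceil(2\Lambda)^{1/\beta}\rceil$. Then $d\log m\le3\kappa_g$. By (5), $g$ oscillates by at most $1/(2\sqrt D)$ on each cube. Fix a $1/(2\sqrt D)$-net of the ball of radius $\sqrt\Lambda$ with at most $(5\Lambda)^D$ points. There is a map $\bar g$ with values in this net, constant on each cube, such that $\|g-\bar g\|\le D^{-1/2}$.

Let $w\in\mathbb Z^{D_1}\times\{0\}$ be the rounding of the first $D_1$ coordinates of $\zeta$. Put $\xi=X_0-\bar g(U)-w$. Then
$$\theta^\top\xi\le\frac{\|\theta\|}{\sqrt D}+\sum_{i\le D_1}\frac{|\theta_i|}2+\sum_{i>D_1}\theta_i\zeta_i\le\frac12+\frac{\|\theta\|^2}{2D}+\frac{D_1}8+\sum_{i\le D_1}\frac{\theta_i^2}2+\sum_{i>D_1}\theta_i\zeta_i .$$
Hence $\mathbb Ee^{\theta^\top\xi}\le Ae^{\theta^\top\Gamma\theta/2}$. By (6) with $B=\Gamma/\|\Gamma\|^2$, we have $\mathbb P(\xi\notin E)\le\eta$.

Next apply (6) to $\zeta$ with $B=\operatorname{diag}(\lambda_1^{-1},\dots,\lambda_{D_1}^{-1},0,\dots,0)$. Since $|w_i|\le2|\zeta_i|$, with probability at least $1-\eta$ the vector $w$ lies in
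$$\mathcal W=\Big\{w\in\mathbb Z^{D_1}\times\{0\}:\ \sum_{i\le D_1}w_i^2/\lambda_i\le8D_1+16\log(1/\eta)\Big\}.$$
Summing $\exp(-\sum_iw_i^2/\lambda_i)$ over the lattice gives
$$|\mathcal W|\le e^{8D_1}\eta^{-16}\prod_{i\le D_1}(1+\sqrt{\pi\lambda_i})\le e^{CL}.$$

Let $J$ be the pair formed by the cube containing $U$ and by $w$. For each of the $M=m^d|\mathcal W|$ pairs $j$ with $w\in\mathcal W$, let $c_j$ be the value of $\bar g+w$. Put $\mu_j=\mathbb P(J=j,\ \xi\in\cdot\cap E)$. This measure is dominated by the law of $\xi$, so it lies in $\mathcal V$. Take $\mathcal C$ to be the sum of the net and $\mathcal W$. ∎

**Step 3: reduction to the Laplace transform.** We have $\int\gamma_1(y-z)\gamma_1(y-z')/\gamma_1(y)\,dy=e^{z^\top z'}$. For $\mu,\mu'\in\mathcal V$, the Cauchy–Schwarz inequality therefore gives
$$\|(\mu-\mu')*\gamma_1\|_1^2\le\int\frac{((\mu-\mu')*\gamma_1)^2}{\gamma_1}=\int(\Phi_\mu-\Phi_{\mu'})\,d(\mu-\mu')\le2\sup_E|\Phi_\mu-\Phi_{\mu'}|.\tag{8}$$

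**Step 4: compression.** Put
$$\alpha=\frac{\eta^2}{16M^2},\qquad b=\frac{Ae^{2r^2}}\alpha,\qquad\phi(x)=e^x\wedge b .$$
For $\mu\in\mathcal V$ and $\theta\in E$,
$$0\le\Phi_\mu(\theta)-\int\phi(\theta^\top z)\,\mu(dz)\le\frac{\Phi_\mu(2\theta)}b\le\alpha .$$
Suppose $\mu\ne0$, and draw $z_1,\dots,z_N$ independently from $\mu/\mu(E)$. The function $\phi-1$ is $b$-Lipschitz and vanishes at zero. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give, with independent signs $\epsilon_i$,
$$\mathbb E\sup_{\theta\in E}\Big|\frac1N\sum_i\phi(\theta^\top z_i)-\mathbb E\phi(\theta^\top z_1)\Big|\le4b\,\mathbb E\sup_{\theta\in E}\Big|\frac1N\sum_i\epsilon_i\theta^\top z_i\Big|\le\frac{4bDr^2}{\sqrt N}.$$
Take $N=\lceil(4bDr^2/\alpha)^2\rceil$, and fix points for which the supremum on the left is at most $\alpha$.

Round each $z_i$ to a point $\bar z_i$ of a fixed $\alpha/(br\sqrt D)$-net of $E$. Round $\mu(E)$ down to a multiple $\bar m$ of $\alpha/b$. Call $(\bar m,\bar z_1,\dots,\bar z_N)$ the code of $\mu$. For $\mu=0$, take $\bar m=0$ and arbitrary points of the net. Each rounding costs at most $\alpha$, so
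$$\sup_{\theta\in E}\Big|\Phi_\mu(\theta)-\frac{\bar m}N\sum_i\phi(\theta^\top\bar z_i)\Big|\le4\alpha .$$
By (8), two measures with the same code satisfy $\|(\mu-\mu')*\gamma_1\|_1\le4\sqrt\alpha=\eta/M$.

**Step 5: counting.** There are at most $(1+b/\alpha)(1+2bDr^2/\alpha)^{DN}$ codes. By (7), the logarithm of this number is at most $e^{CL}$.

Assign to $P\in\mathcal P$ the list of its $M$ centers and $M$ codes. The logarithm of the number of lists is again at most $e^{CL}$. Two laws with the same list satisfy $\|(P-P')*\gamma_1\|_1\le2\eta+2\eta+\eta$. Choose one law for each list that occurs, and replace $\eta$ by $\eta/5$. ∎

## Appendix B. Proof of Theorem 3.3

Rescaling to stopping time $1$ changes weights and truncation levels by factors of at most $\Lambda$. It is also enough to obtain risk $O(\varepsilon)$. Put
$$R^2=\frac{C\Lambda^2}\varepsilon,\qquad\delta=\frac\varepsilon{R^2},\qquad R'=T=\frac\Lambda\delta,\qquad\eta=\frac{\delta^4}{64T^2\Lambda}.$$
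We use Lemma A.1 with this $\eta$. Then $L\lesssim\log(e^\kappa/\varepsilon)$.

**Step 1: reduction to approximation in probability.** Suppose that a network $\varphi$ satisfies, for every $t\in[1,T]$,
$$\mathbb P\big(\|X_t\|\le T,\ \|\varphi(X_t,t)-f_P(X_t,t)\|\le\delta\big)\ge1-C\delta.\tag{9}$$
The corresponding denoiser differs from $\mathrm{clip}_Rf_P$ in mean square by $O(\delta R^2)$ for $t\le T$, and by at most $4R^2$ for $t>T$. After integration against $t^{-2}$, both contributions are $O(\varepsilon)$. By (2), the risk of $\mathrm{clip}_Rf_P$ is also $O(\varepsilon)$. So it suffices to prove (9).

**Step 2: Hermite truncation.** Let $\mu$ be a signed measure with $|\mu|\in\mathcal V$. With the sum running over multi-indices, set
$$\mathcal T_k\mu(y,t)=\sum_{|\mathbf k|\le k}\frac{\int z^{\mathbf k}\mu(dz)}{\mathbf k!}(-\partial)^{\mathbf k}\gamma_t(y),\qquad e_j=\frac1{j!}\Big\|\int z^{\otimes j}\mu(dz)\Big\|_F^2 .$$
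Orthogonality of the Hermite polynomials gives, for every $\rho\ge1$,
$$\|\mu*\gamma_1-\mathcal T_k\mu(\cdot,1)\|_1^2\le\sum_{j>k}e_j\le\rho^{-k}\iint e^{\rho z^\top z'}\mu(dz)\mu(dz')\le\rho^{-k}Ae^{\rho^2r^2/2}.$$
Convolution with $\gamma_{t-1}$ extends this $L^1$ bound to all $t\ge1$. Take $\rho=2\vee\|\Gamma\|_F^{-1}$. By (7), the right-hand side is at most $\rho^{-k}e^{CL}$.

Let $B_0=C\sqrt{\Lambda L}\ge1$ bound $\|c+z\|$ over $c\in\mathcal C$ and $z\in E$. For $k=\lceil CL/\log\rho\rceil$ with a large enough constant, the $L^1$ error is at most $\eta/(MDB_0)$. Using (7) again,
$$k\lesssim L,\qquad k\log(2D)\lesssim\omega L.\tag{10}$$

Apply this to the measures $\mu_j$ and $B_0^{-1}(c_j+z)_i\,\mu_j(dz)$, then translate by $c_j$, undo the factor $B_0^{-1}$ and sum over $j$. We obtain a function $\tilde p_t$ and a vector field $\tilde a_t$. The mass discarded in Lemma A.1 contributes at most $2\eta+(2\eta\,\mathbb E\|X_0\|^2)^{1/2}$ to their errors. Hence
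$$\int\big(|\tilde p_t-p_t|+\|\tilde a_t-f_P(\cdot,t)\,p_t\|\big)\lesssim\sqrt{\eta\Lambda}=\frac{\delta^2}{8T}.$$

**Step 3: division.** Fix $t\in[1,T]$. By Markov's inequality, with probability at least $1-C\delta$ the point $y=X_t$ satisfies
$$\|y\|\le T,\qquad\|f_P(y,t)\|\le T,\qquad\Big|\frac{\tilde p_t}{p_t}-1\Big|+\Big\|\frac{\tilde a_t}{p_t}-f_P\Big\|\le\frac\delta{8T}.$$
At such points, $\|\tilde a_t/\tilde p_t-f_P\|\le\delta/2$. Jensen's inequality gives $e^{-CT^2}\le(2\pi t)^{D/2}p_t(y)\le1$. The same bounds hold for $\tilde p_t$ up to a factor $2$.

**Step 4: construction of the network.** Cancel the common factor $(2\pi t)^{-D/2}$. Then $\tilde p_t$ and each coordinate of $\tilde a_t$ have the form
$$\sum_{j=1}^Me^{-\|y-c_j\|^2/(2t)}\,\pi_j(y-c_j,1/t).$$
Here $\pi_j$ is a polynomial of degree at most $2k$ with coefficients bounded by $(C\Lambda L)^{Ck}$.

The ratio $\tilde a_t/\tilde p_t$ is thus computed by a circuit of depth $O(k)$ with $O(MDk(D+2)^{2k})$ gates. The gates are linear combinations, products, reciprocals and $x\mapsto e^{-(x\vee0)}$. Consider the points of Step 3, and let $Q_0=(TL)^C$. All intermediate values are at most $e^{Q_0}$, and every gate is $e^{Q_0}$-Lipschitz within distance $e^{-Q_0}$ of its exact input. An error of $e^{-Q}$ in each gate, with $Q=CkQ_0$, therefore changes the output by at most $\delta/2$.

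Networks in $\mathsf{NN}(Q^C)$ approximate within $e^{-Q}$ the product on $[-e^Q,e^Q]^2$, the reciprocal on $[e^{-Q},e^Q]$, and $e^{-x}$ on $[0,\infty)$ (Oko et al., 2023, Lemmas F.6, F.7 and F.12). Substituting them for the gates gives (9). By (10), the resulting network lies in $\mathsf{NN}(e^{C\omega L})$. ∎

## Appendix C. Proof of Theorem 3.4

**Step 1: empirical risk minimization.** Suppose that the denoisers of $\mathcal S$ are bounded by $R$ and admit a uniform $\tau$-net of size $N$. Suppose also that $\mathbb E\|X_0\|^4\le R^4$.

We have $0\le\ell(s,x)\le(R+\|x\|)^2/2$. Moving the denoiser by $\tau$ changes the loss by at most $\tau(R+\|x\|)$. Symmetrization and the maximal inequality for $N$ Rademacher sums bound the expected uniform deviation of the empirical loss. With (1), this gives
$$\mathbb E\mathcal R_P(\hat s)\le\inf_{s\in\mathcal S}\mathcal R_P(s)+CR^2\sqrt{\frac{\log(2N)}n}+CR\tau.\tag{11}$$

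For the network class, $\log N\le(S\log(2R'T/\tau))^C$ by Suzuki (2019, Lemma 3), applied after rescaling the bounded inputs to the unit cube. Take $\tau=c\varepsilon/R$. Then (11) and Theorem 3.3 prove the second case.

**Step 2: the finite class.** The first case follows from Theorem 3.2 and the next lemma.

**Lemma C.1.** *Let $\mathcal P'$ be a set of laws with $\mathbb E\|X_0\|^4\lesssim\Lambda^2$, and let $\eta=(c\varepsilon/\Lambda)^3$. Suppose that $\{Q*\gamma_1:Q\in\mathcal Q\}$, with $\mathcal Q\subset\mathcal P'$, is an $\eta$-net of $\{P*\gamma_1:P\in\mathcal P'\}$ in total variation. Then denoising score matching over a class of at most $|\mathcal Q|$ scores has expected risk at most $\varepsilon$ on $\mathcal P'$, provided that $n\ge(\Lambda/\varepsilon)^C\log(2|\mathcal Q|)$.*

*Proof.* For $Q\in\mathcal Q$, put $\tilde Q=(1-\eta)Q+\eta\delta_0$. Let $\mathcal S$ consist of the scores with denoisers $\mathrm{clip}_Rf_{\tilde Q}$, where $R^2=C\Lambda^2/\varepsilon$.

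Given $P$, choose the nearest $Q$, and write $p=P*\gamma_1$ and $q=\tilde Q*\gamma_1$. Then $\int(p-q)_+\le2\eta$. Since $p\le(2\pi)^{-D/2}$ and $q\ge\eta\gamma_1$, we have $\log(p/q)\le\log(1/\eta)+\|y\|^2/2$. On the set $\{p\ge q\}$,
$$p\log(p/q)\le(p-q)\big(1+\log(p/q)\big).$$
By (4) and the Cauchy–Schwarz inequality,
$$\mathcal R_P(s_{\tilde Q})=\mathrm{KL}(p\|q)\le\sqrt{2\eta}\,\big(1+\log(1/\eta)+C\Lambda\big)\le\varepsilon/3 .$$
Clipping adds at most $\varepsilon/3$ by (2). Now apply (11) with $\tau=0$. ∎

## Appendix D. Proof of Theorem 3.6

We iterate the Poincaré inequality over derivative tensors, as in work on higher-order concentration (Götze and Sambale, 2019). We also use the standard fact that it implies sub-exponential tails for the coordinates. For the first claim, scaling allows us to take $t=1$.

**Step 1: duality.** Let $\mathbb E\chi(\zeta_1)^2=1$, and let $\chi(\zeta_1)$ be orthogonal to all polynomials in $\zeta_1$ of degree at most $k$. Put
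$$F(x)=\mathbb E\chi(x+Z),\qquad a_j^2=\mathbb E\|\nabla^jF(\zeta)\|_F^2 .$$
The function $F$ is smooth, and $\nabla^jF(x)=\mathbb E[\chi(x+Z)\mathrm{He}_j(Z)]$, where $\mathrm{He}_j$ is the Hermite tensor. Parseval's identity gives $\sum_ja_j^2/j!=1$. For a unit vector $v$,
$$|\mathbb E[v^\top\zeta\ \chi(\zeta_1)]|=|\operatorname{Cov}(v^\top\zeta,F(\zeta))|\le\sigma^2a_1 .$$
The supremum of the left-hand side over $\chi$ is the $L^2$ distance from $\mathbb E[v^\top\zeta\mid\zeta_1]$ to the polynomials of degree at most $k$. Since $a_{k+1}^2\le(k+1)!$, the first claim follows from
$$a_j\le2\sigma a_{j+1},\qquad1\le j\le k.\tag{12}$$

**Step 2: proof of (12).** Define the symmetric Appell tensors $\mathsf A_i$ by
$$\frac{e^{\theta^\top x}}{\mathbb Ee^{\theta^\top\zeta}}=\sum_i\frac{\langle\mathsf A_i(x),\theta^{\otimes i}\rangle}{i!}$$
for small $\theta$. For $i\ge1$, we have $\mathbb E\mathsf A_i(\zeta)=0$. For a symmetric tensor $W$ with slices $W_l$, we have $\partial_l\langle W,\mathsf A_i\rangle=i\langle W_l,\mathsf A_{i-1}\rangle$. By the Poincaré inequality and induction,
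$$\mathbb E\langle W,\mathsf A_i(\zeta)\rangle^2\le(i!\,\sigma^i)^2\|W\|_F^2 .$$
Apply the dual form of this bound to each centered entry of $\nabla^{j-i}F$, and use the Poincaré inequality once more. For $1\le i\le j$, this yields
$$\big\|\mathbb E[\mathsf A_i(\zeta)\otimes\nabla^{j-i}F(\zeta)]\big\|_F\le i!\,\sigma^{i+1}a_{j-i+1}.$$

Multiplying the generating functions shows that $\sum_{i=0}^j\binom ji\operatorname{Sym}(\mathsf A_i(x)\otimes\mathrm{He}_{j-i}(z))$ is a polynomial of degree $j$ in $x+z$. For $j\le k$, orthogonality therefore gives
$$\sum_{i=0}^j\binom ji\operatorname{Sym}\,\mathbb E[\mathsf A_i(\zeta)\otimes\nabla^{j-i}F(\zeta)]=0 .$$
The term $i=0$ is $\mathbb E\nabla^jF(\zeta)$. Consequently,
$$a_j\le\sigma a_{j+1}+\|\mathbb E\nabla^jF(\zeta)\|_F\le\sigma a_{j+1}+\sum_{i=1}^jj^i\sigma^{i+1}a_{j-i+1}.$$
Assume (12) for the indices $1,\dots,j-1$. Then $a_{j-i+1}\le(2\sigma)^{i-1}a_j$. Since $4j\sigma^2\le1$, the last sum is at most $\frac12a_j\sum_{i\ge1}(2j\sigma^2)^i\le a_j/2$. This proves (12) by induction.

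**Step 3: an autoregressive approximation.** We turn to the second claim. In our units, its hypothesis reads $\sigma^2L_\varepsilon\le1/C$. Let $\eta$ be a small constant multiple of the value in Lemma C.1, and take
$$k=\big\lceil C_1L_\varepsilon/\log(1/(\sigma^2L_\varepsilon))\big\rceil .$$
Choose $C_1$ large and then $C$ large, so that $8k\sigma^2\le(\sigma^2L_\varepsilon)^{1/2}\le1$. By the first claim, for every $t\ge1$ the projection of $\mathbb E[\zeta\mid\zeta_t]$ onto polynomials of degree at most $k$ has total squared error at most $D(8k\sigma^2)^k\le\eta^2$.

Let $K=\lceil D/\eta^2\rceil$ and $\xi_l=\zeta+\sqrt KZ_l$ for $l\le K$, with independent standard Gaussian $Z_l$. The average $\bar\xi_l$ of the first $l$ vectors is an observation of $\zeta$ at time $K/l$. Let $\pi_l$ be the above projection at that time, and let $\pi_0=0$.

Let $\mathbb Q$ be the law of the chain in which $\xi_{l+1}$, given the past, is $\mathcal N(\pi_l(\bar\xi_l),KI)$. Then
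$$\mathrm{KL}\big(\operatorname{Law}(\xi_1,\dots,\xi_K)\,\|\,\mathbb Q\big)=\frac1{2K}\sum_{l=0}^{K-1}\mathbb E\|\zeta-\pi_l(\bar\xi_l)\|^2-I(\zeta;\zeta_1).$$
Let $e(u)$ be the minimum mean squared error at time $1/u$. It is nonincreasing in $u$, so (3) gives
$$I(\zeta;\zeta_1)=\frac12\int_0^1e(u)\,du\ge\frac1{2K}\sum_{l=1}^Ke(l/K).$$
The relative entropy is therefore at most $D/(2K)+\eta^2/2\le\eta^2$. It stays $O(\eta^2)$ if each $\pi_l$ is perturbed by $\eta$ in $L^2$. By Pinsker's inequality, the polynomials determine the law of $\zeta_1=\bar\xi_K$ within $O(\eta)$ in total variation.

**Step 4: counting.** Regard $\pi_l$ as a polynomial in $\zeta/\sqrt t+Z$, where $t=K/l$. Its second moment is at most $D$. By Markov's inequality, some $x$ with $\|x\|^2\le3D$ satisfies $\mathbb E\|\pi_l(x+Z)\|^2\le3D$. Expanding in Hermite polynomials centered at $x$ bounds all monomial coefficients by $(CDk)^{Ck}$.

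Each monomial has $L^2$ norm at most $(Ck)^k$, so the coefficients may be rounded to multiples of $\eta(CDk)^{-Ck}$. The logarithm of the number of resulting chains is at most $CKD(D+1)^kk\log(2Dk/\eta)$.

As in Lemma A.1, the generators admit a uniform $\eta$-net whose cardinality has logarithm at most $(\Lambda/\eta)^{Cd/\beta}$. Moving $g$ by $\eta$ moves $P*\gamma_1$ by at most $\eta$ in total variation. By independence, $P*\gamma_1=\operatorname{Law}(g(U))*\operatorname{Law}(\zeta_1)$. The two nets thus give an $O(\eta)$-net of these laws. At the cost of a factor $2$, its centers can be taken in the model. Lemma C.1 completes the proof. ∎

## Appendix E. Proofs of the lower bounds

**Lemma E.1.** *Let $(P_b)$ be laws with uniformly bounded supports. Let $b$ be random, let $X_0\sim P_b$ given $b$, and put $I_0=I(b;X_0+Z)$. Suppose that $K\ge2n$ and that the model contains every mixture $K^{-1}\sum_{j\le K}P_{b_j}$. Then the minimax risk is at least $I_0/2-\log K$, both for the score and for the density.*

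*Proof.* Draw $\Theta=(b_1,\dots,b_K)$ i.i.d., and draw the sample $\mathbf Y$ from the corresponding mixture. Let $X_0$ be a fresh draw from this mixture, and put $V=X_0+Z$.

Given $\mathbf Y$, the expected loss is minimized by the score of the conditional law of $X_0$. By (1) and (3), the Bayes risk is at least
$$h(V\mid\mathbf Y)-h(V\mid\Theta).$$
The same bound holds for density estimation, because cross-entropy is at least entropy.

Let $J$ be the component from which $X_0$ was drawn, and put $h_0=h(V\mid b_J)$. Then $h(V\mid\Theta)\le h_0+\log K$.

To bound $h(V\mid\mathbf Y)$ from below, condition also on $J$, on the components of the sample points, and on the parameters of the latter components. With probability at least $1-n/K\ge1/2$, the component $J$ has not been seen. In that case $V$ has its marginal law, whose entropy is $h_0+I_0$. Otherwise, its conditional entropy is $h_0$ on average. Hence $h(V\mid\mathbf Y)\ge h_0+I_0/2$. ∎

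We also use a consequence of Pinsker's inequality: for $|\chi|\le1$,
$$I(b;V)\ge\tfrac12\operatorname{Var}\big(\mathbb E[\chi(V)\mid b]\big).\tag{13}$$

### E.1 Proof of Theorem 4.1

**Step 1: the noise term.** Take $g=0$ and work in the eigenbasis of $\Sigma$. Let the coordinates $b_i$ of $b$ be independent and uniform on $[-\sqrt{\lambda_i},\sqrt{\lambda_i}]$. Let $P_b$ be the law of $(\epsilon_ib_i)_{i\le D}$ with independent uniform signs $\epsilon_i$. Since $\cosh x\le e^{x^2/2}$, every mixture of these laws belongs to $\mathcal P$.

We have $I_0=\sum_iI(b_i;V_i)$, where $V_i=\epsilon_ib_i+Z_i$. Inequality (13) with $\chi=\cos$ gives
$$I(b_i;V_i)\ge\frac{\operatorname{Var}(\cos b_i)}{2e}.$$
This variance is positive and continuous in $\lambda_i>0$, and it is asymptotic to $\lambda_i^2/45$ at zero. For large $\lambda_i$, we use the entropy power inequality:
$$I(\epsilon_ib_i;V_i)\ge\frac12\log\Big(1+\frac{2\lambda_i}{\pi e}\Big).\tag{14}$$
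Also, $I(b_i;V_i)\ge I(\epsilon_ib_i;V_i)-\log2$. Together these bounds give $I(b_i;V_i)\ge c\log(1+\lambda_i^2)$ for all $\lambda_i\ge0$. Apply Lemma E.1 with $K=2n$.

**Step 2: the signal term.** Take $\zeta=0$. We describe $g$ in the original units and coordinates. Put
$$m=\lfloor\Lambda^{1/(8\beta)}\rfloor,\qquad K=m^d,\qquad a=\min\Big\{\sqrt{t_0},\ \frac1{\sqrt D},\ \frac H{4dm^\beta}\Big\}.$$
On $[0,1]^d$, let $\psi(v)=1\wedge4d\operatorname{dist}_\infty(v,\partial[0,1]^d)$. It equals $1$ on a set of measure at least $1/2$.

On the cube $(j+[0,1]^d)/m$, where $j\in\{0,\dots,m-1\}^d$, set $g(u)=\psi(mu-j)\,b_j$ with $b_j\in\{-a,a\}^D$. Then $\|g\|\le1$ and
$$|g_i(u)-g_i(v)|\le2a\big(1\wedge2dm\|u-v\|_\infty\big)\le H\|u-v\|_\infty^\beta .$$
The law of $g(U)$ is the uniform mixture of the laws of $\psi(U)b_j$.

Let $b$ be uniform on $\{-a,a\}^D$, and put $V=\psi(U)b/\sqrt{t_0}+Z$. The coordinates of $b$ are independent, so $I_0$ is at least the sum of the coordinatewise mutual informations. By (13) with $\chi=\sin$, each of these is at least $ca^2/t_0$. Therefore
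$$I_0\gtrsim\min\{D,\ t_0^{-1},\ \Lambda^{3/4}/d^2\}.$$
The hypothesis gives $\Lambda\ge C_0^2\kappa_g^4$, and we always have $d\le2\kappa_g$. Hence $I_0\gtrsim C_0\kappa_g$. For large $C_0$, we also have $\kappa_g/16\le\log K\le\kappa_g/8$. Then $K\ge2n$ and $I_0/2-\log K>1$, and Lemma E.1 applies. ∎

### E.2 Proof of Proposition 4.3

**Step 1: the kernel estimate.** In our units, the smoothed estimate is $\hat q=n^{-1}\sum_i\gamma_v(\cdot-Y_i)$ for some deterministic $v\ge1$. Let $p=P*\gamma_1$. Subadditivity of the square root, a Gaussian integral and the inequality of arithmetic and geometric means give
$$\mathbb E\int\sqrt{p\hat q}\le\sqrt n\prod_i\Big(\frac{2\sqrt{v(1+\lambda_i)}}{v+1+3\lambda_i/2}\Big)^{1/2}\le\sqrt n\prod_i\Big(\frac{1+\lambda_i}{1+3\lambda_i/2}\Big)^{1/4}.$$
By (4) and Jensen's inequality, the expected risk is at least $-2\log\mathbb E\int\sqrt{p\hat q}$. It remains to note that
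$$\log\frac{1+3\lambda/2}{1+\lambda}\ge\frac\lambda{2+3\lambda}\ge\frac{\lambda\wedge1}5 .$$

**Step 2: bounded noise.** Repeat Step 1 of Appendix E.1 with signs that are only pairwise independent. Specifically, take the values of $D$ distinct nontrivial characters at a uniform point of $\mathbb F_2^q$, where $D<2^q\le2D$.

Every mixture of the resulting laws is centered and satisfies the required covariance and norm bounds. The sign vector has entropy at most $\log(2D)$. Marginally, $(\epsilon_ib_i)_{i\le D}$ is still uniform on the box. By (14),
$$I_0\ge c\sum_i\log(1+\lambda_i)-\log(2D).$$
Lemma E.1 with $K=2n$ completes the proof. ∎
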